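# Sparse Quasi-Newton Methods with One Column Change per Iteration: Local Superlinear Convergence without Restarts

Claude

*Autonomous unpublished manuscript*

## Abstract — Zusammenfassung

We study Quasi-Newton methods for $n$ equations which take full steps, keep a sparsity pattern with at most $d$ entries per row, and change one column per iteration. Without restarts, the sparse update of Martínez may converge only linearly. We give a deterministic method of the same class which uses one function evaluation per iteration, $O(nd^2)$ auxiliary storage and no restarts. At a nonsingular zero with Hölder continuous Jacobian, it converges locally and $Q$-superlinearly, with an error bound $(C/k)^k$ and $R$-order at least $1+C'(\log n)/(d^2n)$. A randomized method without auxiliary storage converges locally and superlinearly with high probability. For fixed $d$, lower bounds show that the form of these estimates cannot be improved in general.

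*AMS Subject Classification:* 65H10.

*Key words:* Sparse nonlinear systems, column updating, order of convergence.

**Dünnbesetzte Quasi-Newton-Verfahren mit einer Spaltenänderung pro Iteration.** Wir geben ein Verfahren an, das die Besetzungsstruktur erhält, pro Schritt eine Funktionsauswertung benötigt und an einer regulären Nullstelle mit Hölder-stetiger Ableitung ohne Neustarts lokal $Q$-überlinear konvergiert. Seine $R$-Ordnung ist größer als eins. Ferner behandeln wir ein randomisiertes Verfahren ohne Zusatzspeicher und beweisen untere Schranken.

## 1. Introduction

Consider the system

$$F(x)=0,\qquad F=(f_1,\dots,f_n)^T,\tag{1}$$

where $f_i$ depends only on the variables $x_j$ with $j\in S_i$, and $S_i$ has $d_i\le d$ elements. A matrix $(b_{ij})$ *has the pattern* if $b_{ij}=0$ for $j\notin S_i$. By a *one-column method* we mean an iteration

$$B_ks^k=-F(x^k),\qquad x^{k+1}=x^k+s^k,\tag{2}$$

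in which every $B_k$ has the pattern and $B_{k+1}-B_k$ has at most one nonzero column. The factors of $B_k$ can then be updated like those of a simplex basis ([2]).

Martínez [16] proposed such a method. He selects $j$ with $|s_j^k|>\alpha\|s^k\|_2$, where $\alpha>0$ is fixed. His update, restricted to the pattern, may be written

$$b_{ij}^{k+1}=b_{ij}^k+f_i(x^{k+1})/s_j^k\quad\text{for the rows } i \text{ with } j\in S_i.\tag{3}$$

Like Dennis and Marwil [5] for their method, he proved local linear convergence under periodic restarts with a good Jacobian approximation. He asked whether restarts can be avoided, and pointed to the results of Gay [8] as a model for further theory.

The version that changes the full column was studied in [10, 17]. For its inverse analogue, convergence without restarts was proved for $n=2$ in [15]. Schubert's update [22] keeps the pattern and converges $Q$-superlinearly ([18]), but it generally changes every column. Broyden's method, which does not keep the pattern, has $R$-order at least $2^{1/(2n)}$ ([8]) and an error bound $(C/\sqrt k)^k$ ([14]). Columns can also be refreshed by finite differences ([13, 21]) or exact derivatives ([24]). Cyclic refreshing gives an order of about $1+(\log n)/n$, with a better constant than ours, but it needs more information than the values $F(x^k)$.

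In this paper we show that the values $F(x^k)$ suffice. Formula (3) has to be changed for this, since it need not converge superlinearly (Proposition 4.1). As far as we know, ours is the first one-column method for arbitrary patterns that uses only these values and is proved to converge superlinearly without restarts. No linear independence of the steps is assumed.

Several ingredients are borrowed:

- Recursive least squares estimation of a Jacobian goes back to Thomas [23]. Several secant equations are retained in [9] and, for sparse matrices, in [6].
- The determinant argument that counts updates is familiar from online learning ([1]).
- Correcting a factorized matrix only where it is most out of date is an idea of Karmarkar [11].
- The balance between slow and fast steps resembles that of the Shamanskii methods (see [3]).

Section 2 contains the method and its convergence theorem. Section 3 gives a randomized form of (3) that needs no auxiliary storage. Section 4 proves lower bounds, and Section 5 discusses what remains open.

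## 2. Local Convergence Theorem

We write $\|\cdot\|$ for the maximum norm and its induced matrix norm, and $|\cdot|$ for the Euclidean norm. Row $i$ of a matrix with the pattern is identified with a vector of $\mathbb R^{d_i}$.

**General Hypotheses:** $F$ is continuously differentiable on an open convex set $D$, and $F(x^*)=0$ with $x^*\in D$. The matrix $A=F'(x^*)$, with rows $a_i$, is nonsingular and $\|A^{-1}\|\le\beta$. For some $p\in(0,1]$ and constants $0\le K_i\le K$,

$$\sum_j\Big|\frac{\partial f_i}{\partial x_j}(x)-a_{ij}\Big|\le K_i\|x-x^*\|^p\qquad(x\in D,\ i=1,\dots,n).\tag{4}$$

**Lemma 2.1:** *If $x,x'\in D$, then*

$$|f_i(x')-f_i(x)-(A(x'-x))_i|\le K_i\max\{\|x-x^*\|,\|x'-x^*\|\}^p\,\|x'-x\|.\tag{5}$$

*Proof:* Integrate (4) along the segment from $x$ to $x'$. □

**The Proposed Method:** Besides $B_k$, we store a matrix $M_k$ with the pattern, which is never factorized. With each row $m_i^k$ of $M_k$ we store a $d_i\times d_i$ matrix $H_i^k$. Given $x^0$ and $B_0$ with the pattern, set $M_0=B_0$, $H_i^0=I$ and $\kappa=0$. For $k=0,1,\dots$, as long as $F(x^k)\ne0$, proceed as follows.

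*Step 1.* Compute $s^k$ and $x^{k+1}$ by (2), and set $y^k=F(x^{k+1})-F(x^k)$.

*Step 2.* If $k>\kappa$ and

$$\|s^k\|\le\|s^\kappa\|^{1+p(k-\kappa)/8},\tag{6}$$

replace $\kappa$ by $k$. In either case set $t=t_k=\|s^\kappa\|^{p/4}$.

*Step 3.* For each $i$, let $u$ be the restriction of $s^k/\|s^k\|$ to $S_i$. Put $z=y_i^k/\|s^k\|$, $m=m_i^k$ and $H=H_i^k$. If $u^THu\le t^2$, keep $m$ and $H$. Otherwise *revise row $i$*, replacing them by

$$m_+=m+\frac{z-m^Tu}{w}Hu,\qquad H_+=H-\frac{Huu^TH}{w},\qquad w=u^THu+t^4.\tag{7}$$

This defines $m_i^{k+1}$ and $H_i^{k+1}$.

*Step 4.* Find an entry $(i,j)$ of $M_{k+1}-B_k$ of largest modulus, and call this modulus $h_k$. Obtain $B_{k+1}$ by copying column $j$ of $M_{k+1}$ into $B_k$.

Steps 2–4 take $O(\sum d_i^2)$ operations, apart from updating the factors of $B_k$. The iterations that share a value of $\kappa$ form a *stage*. Only the tolerance $t$ changes between stages; no matrix is reset. The matrices $B_k$ need not satisfy the secant equation.

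**Lemma 2.2:** *If $H$ is positive definite, then (7) gives $H_+^{-1}=H^{-1}+t^{-4}uu^T$ and $u^TH_+u\le t^4$. Moreover, for every vector $a$,*

$$(m_+-a)^TH_+^{-1}(m_+-a)+\frac{(z-m^Tu)^2}{w}=(m-a)^TH^{-1}(m-a)+\frac{(z-a^Tu)^2}{t^4}.\tag{8}$$

*Proof:* The first assertion is the Sherman-Morrison formula, and $u^TH_+u=t^4u^THu/w$. The right side of (8) is a quadratic function of $a$ with quadratic part $H_+^{-1}$. Since $z-m_+^Tu=t^4(z-m^Tu)/w$, its gradient vanishes at $a=m_+$, where its value is $(z-m^Tu)^2/w$. □

Put $e_k=\|x^k-x^*\|$, and let $b_i^0$ be row $i$ of $B_0$. We measure the initial inaccuracy of each equation by

$$\gamma_i=|b_i^0-a_i|+2K_ie_0^{p/2},$$

and we set

$$\Gamma=\sum_i\gamma_i,\qquad N(\mu)=\#\{i:8\beta d\gamma_i>\mu\}.$$

An affine equation with an exact initial row has $\gamma_i=0$.

**Theorem 2.1:** *Let $r\in(0,1)$. There are $\varepsilon,\delta>0$, depending only on $r,d,p,K,\beta$ and the radius of a ball about $x^*$ contained in $D$, with the following property. If $e_0\le\varepsilon$ and $\|B_0-A\|\le\delta$, the method is well defined and*

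(a) $e_{k+1}\le re_k$ *at every iteration.*

*If it does not stop at $x^*$, then also:*

(b) *The convergence is $Q$-superlinear, the sequence $(B_k)$ converges, and*

$$e_k\le2\,(8\beta d^2\Gamma/k)^k\,e_0\qquad(k\ge1).$$

(c) *For all $k$ and all $\mu$ with $(2e_0)^{p/8}\le\mu\le1$,*

$$e_k\le2\,\mu^{\,k-3d^2N(\mu)}\,e_0.$$

(d) *Let $\nu\ge1$ be an integer upper bound for the number of nonzero $\gamma_i$, for instance $\nu=n$. Put $L=6d^2\nu$ and $\tau=(1+pL/8)^{1/L}$. Then*

$$e_k\le2\,(2e_0)^{\tau^{k-L}}\qquad(k\ge0).$$

*In particular, the $R$-order is at least $\tau$.*

*Proof:* We may suppose $r\le2^{-1-1/p}$, so that $r\le1/4$ and $r^p\le1/2$. Choose $\varepsilon,\delta$ so that the closed ball of radius $\varepsilon$ about $x^*$ lies in $D$ and

$$8\beta d(\delta+2K\varepsilon^{p/2})\le r,\qquad(2\varepsilon)^{p/4}\le1/(14d).\tag{9}$$

With $\gamma=\max\gamma_i$, this gives $8\beta d\gamma\le r$.

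*Proof of (a).* Let $R_i^k$ be the sum of the numbers $(z-m^Tu)^2/w$ over the revisions of row $i$ made before iteration $k$. We prove by induction, together with (a), that

$$(m_i^k-a_i)^T(H_i^k)^{-1}(m_i^k-a_i)+R_i^k\le\gamma_i^2.\tag{10}$$

This is clear for $k=0$. Suppose that (10) holds up to index $k$, and that (a) holds for the earlier iterations.

Since $0\prec H_i^l\preceq I$, we have $|m_i^l-a_i|\le\gamma_i$ for $l\le k$. Each entry of $B_k$ equals the corresponding entry of some $M_l$ with $l\le k$. Hence $|b_{ij}^k-a_{ij}|\le\gamma_i$ and $\|B_k-A\|\le d\gamma$. The perturbation lemma ([20]) gives $\|B_k^{-1}\|\le2\beta$. From

$$x^{k+1}-x^*=B_k^{-1}\big[(B_k-A)(x^k-x^*)-(F(x^k)-A(x^k-x^*))\big],$$

together with (5) and $K_ie_k^p\le\gamma$, we obtain $e_{k+1}\le2\beta(d+1)\gamma e_k\le re_k$. Consequently, for $l\le k$,

$$\tfrac34e_l\le\|s^l\|\le\tfrac54e_l,\qquad t_l^4\ge\tfrac34e_l^p,\qquad t_l\le1/(14d).\tag{11}$$

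By (5), the last term of (8), for $a=a_i$ at iteration $l$, is at most $K_i^2e_l^{2p}/t_l^4\le\frac43K_i^2e_l^p$. These terms sum to at most $\frac83K_i^2e_0^p$. Adding the identities (8) proves (10) for $k+1$. Thus (a) holds.

*A bound for one iteration.* Suppose from now on that the sequence is infinite, and put $\rho_k=\|s^{k+1}\|/\|s^k\|$. By (11), $\rho_k\le2r\le2^{-1/p}$. Therefore $t^4$ is at least halved from each stage to the next.

After Step 3 every row satisfies $u^TH_i^{k+1}u\le t_k^2$, whether it was revised or not. By (10) and the Cauchy-Schwarz inequality,

$$\|(A-M_{k+1})s^k\|\le\gamma t_k\|s^k\|.$$

Also $K_ie_k^p\le\frac12\gamma e_k^{p/2}\le\gamma t_k$, so (5) gives $\|y^k-As^k\|\le\gamma t_k\|s^k\|$. Now

$$-B_{k+1}s^{k+1}=F(x^{k+1})=(y^k-As^k)+(A-M_{k+1})s^k+(M_{k+1}-B_k)s^k.$$

Since $4\beta\gamma\le1/2$, it follows that

$$\rho_k\le4\beta\gamma t_k+2\beta dh_k\le\max\{t_k,\,4\beta dh_k\}.\tag{12}$$

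*Row $i$ is revised fewer than $3d_i$ times in each stage.* Suppose not, and consider the first stage in which it has $3d_i$ revisions. Let $t$ be the tolerance of this stage, and let $H$ be the matrix of row $i$ just after these revisions. Each of them multiplies the determinant of the inverse by $1+u^THu/t^4>t^{-2}$, where $H$ in this factor is the matrix before the revision. The determinant was initially at least 1, so

$$\det H^{-1}>t^{-6d_i}.$$

On the other hand, $|u|^2\le d_i$ at each revision, and the earlier stages had fewer than $3d_i$ revisions each. Thus

$$\frac1{d_i}\operatorname{tr}H^{-1}\le1+3d\,t^{-4}\big(1+\tfrac12+\tfrac14+\cdots\big)\le7d\,t^{-4}.$$

The inequality of the arithmetic and geometric means gives $t^2>1/(7d)$, contradicting (11).

*For each $\mu\ge0$, a stage has at most $3d^2N(\mu)$ iterations with $4\beta dh_k>\mu$.* Charge such an iteration to the entry $(i,j)$ found in Step 4. Since $h_k\le2\gamma_i$, row $i$ is counted by $N(\mu)$. After Step 4 the $(i,j)$ entries of $B$ and $M$ agree, and they continue to agree until row $i$ is revised. So a revision of row $i$ separates any two charges to $(i,j)$. Each of the $d_i$ entries of the row is therefore charged at most $3d_i$ times in the stage, which proves the claim.

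*Proof of (d).* Take $\mu=0$ in the last claim. By (12), all but at most $L/2$ iterations of a stage satisfy $\rho_k\le t$, and the others satisfy $\rho_k\le1$. Test (6) is equivalent to

$$\|s^k\|\le t^{(k-\kappa)/2}\|s^\kappa\|,\tag{13}$$

where $t$ is the tolerance of the stage beginning at $\kappa$. Hence no stage has more than $L$ iterations.

By (6) and concavity of the logarithm, a stage of length $\ell\le L$ multiplies $-\log\|s^\kappa\|$ by at least $1+p\ell/8\ge\tau^\ell$. Thus $\|s^\kappa\|\le\|s^0\|^{\tau^\kappa}$ at the beginning of every stage. The stage containing $k$ begins at some $\kappa>k-L$, and (d) follows from (11).

*Proof of (c).* Every tolerance satisfies $t\le t^{1/2}\le\mu$. Let the stage containing $k$ begin at $\kappa$. Applying (13) to the completed stages gives $\|s^\kappa\|\le\mu^\kappa\|s^0\|$. By (12) and the last claim, all but at most $3d^2N(\mu)$ of the ratios $\rho_\kappa,\dots,\rho_{k-1}$ are at most $\mu$. The others are at most 1. Together with (11), this proves (c).

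*Proof of (b).* In a revision,

$$|m_+-m|=\frac{|z-m^Tu|}{\sqrt w}\,\big(\operatorname{tr}H-\operatorname{tr}H_+\big)^{1/2}.$$

The traces of row $i$ decrease by at most $d_i$ in total. By (10) and the Cauchy-Schwarz inequality,

$$\sum_k|m_i^{k+1}-m_i^k|\le\gamma_i\sqrt{d_i}.$$

Let $\|\cdot\|_\Sigma$ denote the sum of the moduli of all entries. Then $\sum_k\|M_{k+1}-M_k\|_\Sigma\le d\Gamma$. Step 4 gives

$$\|M_{k+1}-B_{k+1}\|_\Sigma\le\|M_k-B_k\|_\Sigma+\|M_{k+1}-M_k\|_\Sigma-h_k.$$

Therefore $\sum h_k\le d\Gamma$, and $(M_k)$ and $(B_k)$ converge to the same limit.

Consider a stage of length $\ell$ and tolerance $t$, and let $P$ be the sum of its ratios $\rho_k$. If $\ell\ge2$, test (13) failed at its last iteration. Its first $\ell-1$ ratios then have geometric mean greater than $t^{1/2}\ge t$. Thus $(\ell-1)t\le P$, which also holds for $\ell=1$. Summing the first inequality of (12) over the stage yields

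$$P\le4\beta\gamma t+\tfrac12P+2\beta d\sum_{\text{stage}}h_k.$$

The tolerances of all the stages sum to at most $t_0/(1-2^{-1/4})\le1/2$. Hence

$$\sum_{k\ge0}\rho_k\le4\beta\gamma+4\beta d^2\Gamma\le8\beta d^2\Gamma.$$

In particular $\rho_k\to0$, so the convergence is $Q$-superlinear by (11). The inequality of the means, applied to $\rho_0\cdots\rho_{k-1}$, gives the error bound. □

*Remark 1.* The proof remains valid if Step 4 copies only the entry $(i,j)$. Changing one *entry* per iteration is therefore enough for all four conclusions.

*Remark 2.* For $p=1$ and $\nu=n$, we have $\tau>2^{1/(2n)}$ exactly when $1+3d^2n/4>8^{d^2}$. For fixed $d$, our bound thus exceeds Gay's bound for Broyden's method when $n$ is sufficiently large.

## 3. A Method without Auxiliary Storage

Two changes make (3) itself superlinearly convergent with high probability. After computing $x^{k+1}$, draw $j$ with probability $(s_j^k)^2/|s^k|^2$ and set

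$$b_{ij}^{k+1}=b_{ij}^k+\frac{f_i(x^{k+1})}{d\,s_j^k}\quad\text{for the rows } i \text{ with } j\in S_i.\tag{14}$$

This is the sampling by squared magnitudes used in [7]. The analysis is a probabilistic form of the bounded deterioration argument of [4].

In this section we assume $\|A^{-1}\|_2\le\bar\beta$ and $\|F'(x)-A\|_2\le\bar K|x-x^*|^p$. We also assume that $D$ contains the closed Euclidean ball about $x^*$ through $x^0$. With $\|\cdot\|_F$ the Frobenius norm, put

$$\Delta^2=\|B_0-A\|_F^2+\bar K^2|x^0-x^*|^{2p}/(1-4^{-p}).$$

**Theorem 3.1:** *Let $0<\theta<1$ and $8\bar\beta\Delta\le\sqrt\theta$. With probability at least $1-\theta$, the method (2), (14) is well defined, stops at $x^*$ or converges to it $Q$-superlinearly, and satisfies*

$$|x^k-x^*|\le\Big(4\bar\beta\Delta\sqrt{d/(\theta k)}\Big)^k|x^0-x^*|$$

*at every iterate with $k\ge1$.*

*Proof:* Write

$$E_k=B_k-A,\quad u^k=s^k/|s^k|,\quad v^k=F(x^{k+1})/|s^k|,\quad \xi^k=(y^k-As^k)/|s^k|.$$

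Then $E_ku^k=\xi^k-v^k$. Expand the square in (14) and average over $j$. Since each row has at most $d$ entries, the conditional expectation satisfies

$$\begin{aligned}\mathbb E_k\|E_{k+1}\|_F^2&\le\|E_k\|_F^2+\frac2d(v^k)^TE_ku^k+\frac1d|v^k|^2\\&=\|E_k\|_F^2+\frac1d\big(|\xi^k|^2-|E_ku^k|^2\big).\end{aligned}\tag{15}$$

Let $\eta_k=\bar K|x^0-x^*|^p2^{-kp}$ and

$$X_k=\|E_k\|_F^2+\frac1d\sum_{l<k}|E_lu^l|^2+\sum_{l\ge k}\eta_l^2.$$

Then $X_0=\Delta^2$. Stop this process when $X_k>\Delta^2/\theta$ or $F(x^k)=0$.

Before it stops, $\|E_k\|_2\le1/(8\bar\beta)$, so $\|B_k^{-1}\|_2\le2\bar\beta$. Since also $\eta_0\le1/(8\bar\beta)$, induction gives $|x^{k+1}-x^*|\le\frac12|x^k-x^*|$ and $|\xi^k|\le\eta_k$. By (15), the stopped process is a nonnegative supermartingale. The maximal inequality shows that, with probability at least $1-\theta$, it never exceeds $\Delta^2/\theta$.

On this event,

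$$\Big(\sum|v^k|^2\Big)^{1/2}\le\Delta\sqrt{d/\theta}+\Delta\le2\Delta\sqrt{d/\theta}.$$

Moreover, $|x^{k+1}-x^*|\le\frac87\bar\beta|F(x^{k+1})|$ and $|s^k|\le\frac32|x^k-x^*|$. Therefore

$$|x^{k+1}-x^*|\le2\bar\beta\,|v^k|\,|x^k-x^*|.$$

Both conclusions follow, the error bound by the inequality of the means. □

## 4. Lower Bounds

We first show that (3) is insufficient, even for a system with separated variables and an exact initial Jacobian.

**Proposition 4.1:** *Let $F(x)=(x_1+x_1^2,\ x_2-\omega x_1)^T$ with $\omega\ge1/\alpha$, $S_1=\{1\}$ and $S_2=\{1,2\}$. Let $B_0=F'(x^0)$, where $x_1^0\ne0$ is sufficiently small. For every admissible choice of columns, the method (2), (3) converges to $0$ linearly and not superlinearly.*

*Proof:* The second row of $B_k$ remains exact. For $k\ge1$ we therefore have $f_2(x^k)=0$ and $s_2^k=\omega s_1^k$, so column 1 is never again admissible. From then on $b_{11}^k$ has a constant value $b$, equal to $1+2x_1^0$ or $1+x_1^0+x_1^1$. Here $x_1^1=(x_1^0)^2/(1+2x_1^0)$, so $0<|x_1^1|<|b-1|/2$. The recursion

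$$x_1^{k+1}=x_1^k(b-1-x_1^k)/b$$

shows that $x_1^k$ tends to zero without vanishing, and that $x_1^{k+1}/x_1^k\to(b-1)/b\ne0$. □

The next bound applies even to a method that knows $F$ completely.

**Theorem 4.1:** *Let the pattern contain the diagonal and have at most $c$ entries per column. Let $1\ge g_1\ge\dots\ge g_n\ge0$, $F(x)=x$ and $B_0=I+\operatorname{diag}(g_i)$. For every one-column method and every $k\ge1$ with $ck<n$,*

$$\|x^k\|\ge(g_{ck+1}/2)^k\min_{i\le ck+1}|x_i^0|.$$

*Proof:* The first $k$ column changes affect at most $ck$ rows. Some row $i\le ck+1$ is unaffected, and for it (2) gives $x_i^k=(g_i/(1+g_i))^kx_i^0$. □

For this problem $\gamma_i=g_i$. Take $x^0$ with equal nonzero entries in the first $ck+1$ positions and zeros elsewhere.

- If more than $ck$ rows have $\gamma_i>2\mu$, no one-column method attains $e_k\le\mu^ke_0$. Thus a delay proportional to the number of inaccurate rows, as in Theorem 2.1(c), is unavoidable.
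- Taking $g_i=\Gamma/(ck+1)$ for $i\le ck+1$, and $g_i=0$ otherwise, gives $e_k\ge(\Gamma/(4ck))^ke_0$. This is the form of the bound in Theorem 2.1(b).
- Taking $g_i=\Delta/\sqrt{ck+1}$ instead gives the form of the bound in Theorem 3.1.

For fixed $c$ and $d$, the last two upper bounds are therefore optimal, up to a factor $C^k$, among estimates valid for all $n$.

Our last result concerns the order. Its proof uses a resisting oracle in the sense of [19].

**Theorem 4.2:** *Let the pattern be diagonal. Consider a deterministic one-column method with $B_0=I$, in which $B_k$ may depend arbitrarily on the values of $F$ and $F'$ at $x^0,\dots,x^k$. Let $0<\varepsilon\le1/32$ and $x^0=(\varepsilon,\dots,\varepsilon)^T$. There is an $F$ satisfying the General Hypotheses with $p=K=1$ and $\beta=2$, with $F'(x^0)=I$ and $e_0\le2\varepsilon$, for which one of the following holds:*

(i) $\|B_k-I\|>1/8$ *for some $k$;*

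(ii) $\|F(x^k)\|\ge\exp(-C(n+1)^{k/n})$ *for some $C$ and all $k$, so that the $R$-order is at most $(n+1)^{1/n}$.*

*Proof:* Let $\varphi$ be smooth, supported in $(-1,1)$, and equal to 1 on $[-\frac12,\frac12]$. Choose $\sigma\in(0,1]$ so small that the four functions

$$\psi(w)=\sigma\varphi(w)(\pm1\pm w)$$

satisfy $|\psi'|\le1$ and $|\psi''|\le1$. We start with $F(x)=x$ and modify its components as the method runs. If (i) occurs, we stop modifying them.

Fix a coordinate and omit its index. Write $b$ for its diagonal entry in $B_k$, so that $|b-1|\le1/8$. Call iteration $k$ *active* if $k=0$ or this entry has just changed. We maintain three properties before each iteration $k$, where $z$ is the zero of the current $f$ and $h=|x^k-z|$:

1. $0<h\le3^{-k}\varepsilon$.
2. $f$ is affine on $J=[z-h,z+h]$, and none of $x^0,\dots,x^k$ is interior to $J$.
3. $|f'-1|\le1/16$ and $|f''|\le1$ everywhere.

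If $a$ is the slope on $J$, then $|1-a/b|\le3/14$. Hence $|x^{k+1}-z|\le h/4$.

At an inactive iteration we leave $f$ unchanged. At an active one we add $h^2\psi((x-z)/h)$ to it, before answering the query at $x^{k+1}$. This changes none of the earlier answers. On the middle half of $J$ the new $f$ is affine, with slope $a'=a\pm\sigma h$. We choose the second sign in $\psi$, and then the first, so that

$$|a'-b|\ge\sigma h,\qquad|f(x^{k+1})|\ge\sigma h^2.\tag{16}$$

All modifications together change $f'$ by at most $\sum3^{-k}\varepsilon<1/16$. Each is made where $f$ was affine, so $|f''|\le1$ is preserved. The zero moves by at most $\frac{16}{15}h^2\le h/30$. The next interval $J$ therefore lies in the middle half of the present one, and its half-length is at most $h/3$. This half-length is positive by (16), and stays positive through the following inactive iterations because $a'\ne b$. Thus properties 1–3 persist.

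The modified functions converge in $C^1$. The limit $F$ has the stated properties and agrees with all the answers given. The method therefore produces the same iterates on it.

Let $k$ be active for a coordinate, and put $Q=|f(x^k)|\le\frac{17}{16}h$. By (16), iteration $k$ multiplies $|f|$ by at least $\sigma Q/2$. Each subsequent iteration before the next active one multiplies it by $|1-a'/b|\ge\sigma Q/2$. Setting $\Lambda_l=-\log(\sigma|f(x^l)|/2)$, we obtain

$$\Lambda_{k+g}\le(g+1)\Lambda_k$$

as long as no active iteration lies strictly between $k$ and $k+g$.

After iteration 0, at most one coordinate is active at a time. For any $k\ge1$, some coordinate thus has $q\le1+k/n$ active iterations among $0,\dots,k-1$. They divide this range into pieces of lengths $g_1,\dots,g_q$ with sum $k$. Since $(1+k/q)^q$ increases with $q$,

$$\Lambda_k\le\Lambda_0\prod_{l=1}^q(g_l+1)\le\Lambda_0(1+k/q)^q\le\Lambda_0(n+1)^{1+k/n}.$$

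This proves (ii). □

The method of Section 2 excludes (i) when $\varepsilon$ is small. Fix $d$ and $p=1$, and consider deterministic one-column methods whose matrices stay close to the Jacobian in this sense. By Theorems 2.1 and 4.2, the best $R$-order that they can guarantee over all patterns with at most $d$ entries per row is

$$1+\Theta\big((\log n)/n\big).$$

Supplying the exact Jacobian at every iterate can improve only the implied constant.

## 5. Conclusions

Sparsity, full steps, one function evaluation and one column change per iteration are compatible with local $Q$-superlinear convergence and an $R$-order above one, without restarts. This answers the question of [16] for the class of sparse one-column methods, though with different updates. Formula (3) itself can fail to be superlinear, and we make no claim about its full-column version.

The radii in Theorem 2.1 have no explicit dependence on $n$. Its rates depend on the number and size of the inaccurate rows, which the method need not know in advance.

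We have not determined the best dependence on $d$, and the factor $d^2$ makes the bounds weak for long rows. Theorem 4.2 uses the diagonal pattern, so it leaves open whether particular coupled patterns permit a higher order. All results concern exact arithmetic, and the practical efficiency of the two methods remains to be tested.
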